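# Distance to ill-posedness for arbitrary systems of linear equations and inequalities: Finite consistency and reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems formed by an arbitrary family of linear inequalities and an arbitrary nonempty family of linear equations in a real Banach space, under uniform perturbations of all the coefficients. For every such system we compute two distances: to the boundary of the set of consistent systems, and to the boundary of the set of strongly inconsistent systems (those having an inconsistent finite subsystem). Cánovas, Gómez-Senent and Parra expressed both as the distance from the origin to the boundary of a set $G$ built from the coefficients. They assumed that the space is $\mathbb R^n$, that there are at most $n$ equations, and that the system is at finite distance from consistency. We remove the three hypotheses.

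In $\mathbb R^n$, their expression gives the second distance for all systems if and only if there are fewer than $n$ equations or finitely many constraints. The only possible exceptions are the strongly inconsistent systems at infinite distance from consistency. For these we obtain an exact formula, whose value lies between $\max\{h,w\}$ and $h+w$, where $h$ is the earlier expression and $w$ is a width of the equations. Both bounds can be attained. As for the first distance, the earlier expression, with $G$ replaced by its closure, is valid for all index sets and all systems at finite distance from consistency if and only if the space is reflexive. The formulas in $\mathbb R^n$ extend to finite-valued convex inequalities.

**Key words.** Stability, linear systems, distance to ill-posedness, finite consistency, Kolmogorov width, reflexivity.

**AMS Subject Classification.** 90C34, 90C31, 15A39, 46B10, 41A46.

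## 1 Introduction

The subject of this paper is the linear system

$$\sigma:=\{\langle a_t,x\rangle\ge b_t,\ t\in T;\ \ \langle a_s,x\rangle=b_s,\ s\in S\},\tag{1}$$

where $x$ ranges over a real Banach space $X\neq\{0\}$, and $a_j\in X^*$, $b_j\in\mathbb R$ for $j\in J:=T\cup S$. The index sets are disjoint, $S\ne\varnothing$, and they are otherwise arbitrary. The coefficients need not be bounded. We ask how large a perturbation must be to change the consistency of $\sigma$, or the consistency of all its finite subsystems.

The distance to ill-posedness was introduced by Renegar [12] for conic systems defined by bounded operators; see also [5], and [10] for finite systems of equations and inequalities. Its counterpart for convex processes is the distance to nonsurjectivity studied in [9] and [4]. Ioffe [6] considers the distance to infeasibility for infinitely many convex inequalities together with an equation $Ax=y$, where $A$ is bounded and the nominal system is consistent.

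For arbitrary systems of inequalities in $\mathbb R^n$, Cánovas, López, Parra and Toledo [2] considered two notions of ill-posedness, given by the boundaries of the consistent systems and of the strongly inconsistent ones. The second notion, called generalized ill-posedness, remains meaningful for systems that no bounded perturbation can make consistent, and [2] computes the distance to it for every system. The paper [3] extends the theory, still without equations, to block perturbations, convex inequalities and Banach spaces.

The closest antecedent of our work is the paper [1] by Cánovas, Gómez-Senent and Parra, in which equations are perturbed as equations. Its main result, recalled as Theorem 1 below, computes both distances when $X=\mathbb R^n$, $|S|\le n$ and $\sigma$ is at finite distance from consistency. Example 1 of [1] shows that the last hypothesis cannot simply be dropped, and the distance to generalized ill-posedness of the excluded systems is left undetermined there.

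We now describe the model. Let $Z:=X\times\mathbb R$ carry any norm $\|\cdot\|$ inducing the product topology, and let $\|\cdot\|_*$ be the dual norm on $Z^*=X^*\times\mathbb R$. Put $p_j:=(a_j,b_j)\in Z^*$. The *parameter space* $\Omega$ consists of all systems (1), with the extended distance

$$d(\sigma,\tilde\sigma):=\sup_{j\in J}\|p_j-\tilde p_j\|_*.$$

When $X=\mathbb R^n$, this allows any norm on the coefficient vectors. As in [1], $\Omega_c$, $\Omega_i$ and $\Omega_s$ denote the sets of *consistent*, *inconsistent* and *strongly inconsistent* systems. The systems in $\Omega_f:=\Omega\setminus\Omega_s$ are called *finitely consistent*. Finally,

$$\Omega_\infty:=\{\sigma\in\Omega\mid d(\sigma,\Omega_c)=+\infty\}.$$

Our main result, Theorem 4, gives $d(\sigma,bd(\Omega_c))$ and $d(\sigma,bd(\Omega_s))$ for all $X$, $T$, $S$ and $\sigma$ as above. Its central part concerns $\Omega_\infty\cap\Omega_s$ when $X=\mathbb R^n$. There the distance to $bd(\Omega_s)$ is not, in general, determined by the sets used in [1] and [2]. It is given by a minimization over the lines of $\mathbb R^n$, and it is estimated sharply by means of a Kolmogorov width of the equations.

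The paper is organized as follows. Section 2 fixes the notation and collects some elementary facts. Section 3 computes the distances from $\sigma$ to $\Omega_s$, $\Omega_i$, $\Omega_c$ and $\Omega_f$. Section 4 contains the width estimate and the main theorem. The range of validity of the formula of [1] is then examined in §4.1 for $\mathbb R^n$, and in §4.2 for Banach spaces, where it characterizes reflexivity. Section 5 applies the results to convex inequalities in $\mathbb R^n$.

## 2 Preliminaries

We write $int$, $cl$ and $bd$ for interior, closure and boundary, and $cl^*$ for the weak\* closure in $Z^*$. We agree that $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. Put

$$e:=(0,1)\in Z^*,\qquad Z_0:=\{z\in Z\mid\langle e,z\rangle=0\}.$$

After scaling $z$ to the form $(x,-1)$, we see that $\sigma$ is consistent if and only if some $z\in Z$ satisfies

$$\langle e,z\rangle<0,\qquad \langle p_t,z\rangle\ge0\ \ (t\in T),\qquad\langle p_s,z\rangle=0\ \ (s\in S).\tag{2}$$

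Let $\Lambda$ be the cone of finitely supported functions $\mu:J\to\mathbb R$ with $\mu_t\ge0$ for $t\in T$. Write $|\mu|:=\sum_j|\mu_j|$ and $P\mu:=\sum_j\mu_jp_j$. A finite subsystem depends on $x$ only through a finite-dimensional quotient of $X$, so the classical Farkas lemma gives

$$\sigma\in\Omega_s\iff P\mu=e\ \text{ for some }\mu\in\Lambda.\tag{3}$$

The following sets come from [1]:

$$G:=\{P\mu-\nu e\mid\mu\in\Lambda,\ |\mu|=1,\ \nu\ge0\},\qquad H:=\{P\mu-\nu e\mid\mu\in\Lambda,\ |\mu|\le1,\ \nu\ge0\}.$$

The set $H$ is convex, while $G$ need not be. The next result is the one we extend. It is not used in the proofs.

**Theorem 1** [1, Theorem 9] *If $X=\mathbb R^n$, $|S|\le n$ and $\sigma\notin\Omega_\infty$, then*

$$d(\sigma,bd(\Omega_c))=d(\sigma,bd(\Omega_s))=d(0,bd(G)).$$

Let $\Gamma$ be the set of all $\gamma\in\{-1,1\}^J$ with $\gamma_t=1$ for $t\in T$. We introduce

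$$G_\gamma:=\Big\{P\mu-\nu e\ \Big|\ \mu\in\Lambda,\ \sum_j\gamma_j\mu_j=1,\ \nu\ge0\Big\},\qquad\widehat G:=\bigcup_{\gamma\in\Gamma}cl^*(G_\gamma).$$

Each $G_\gamma$ is convex. Its definition does not require $\mu_s$ to have the sign $\gamma_s$, and Example 2 will show that this matters.

We also use the sublinear functions $\psi,\phi:Z\to[0,+\infty]$ given by

$$\psi(z):=\sup_{s\in S}|\langle p_s,z\rangle|,\qquad\phi(z):=\max\Big\{\psi(z),\ \sup_{t\in T}\big(-\langle p_t,z\rangle\big)\Big\},$$

and the constant

$$h:=\inf\{\phi(z)\mid\|z\|=1,\ \langle e,z\rangle\le0\}.$$

**Remark 1** (cf. [1, Remark 1]) For every $A\subset\Omega$,

$$d(\sigma,bd(A))=\max\{d(\sigma,A),\,d(\sigma,\Omega\setminus A)\}.$$

Indeed, $bd(A)$ lies in the closure of both sets, and a segment of finite length joining $A$ to its complement meets $bd(A)$. The same holds for subsets of $Z^*$. Since $d(\sigma,\Omega_i)$ is always finite (replace one equation by $0=1$), our definition of $\Omega_\infty$ agrees with that of [1].

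**Lemma 1** *The following statements hold:*

(i) $h=d(0,Z^*\setminus cl^*(H))$;

(ii) $d(0,G)=\inf_{\gamma}d(0,G_\gamma)$, *and hence $d(0,\widehat G)=d(0,G)$ if $X$ is reflexive;*

(iii) *if $0\in G$ then $G=H$, and if $0\in cl(G)$ then $cl(G)=cl(H)$;*

(iv) *if $X=\mathbb R^n$, then $h=d(0,Z^*\setminus H)$ and $d(0,bd(G))=\max\{d(0,G),h\}$.*

**Proof.** (i) The supremum of $\langle p,-z\rangle$ over $p\in H$ is $\phi(z)$ if $\langle e,z\rangle\le0$, and $+\infty$ otherwise. By separation, $cl^*(H)$ contains the closed ball of radius $\rho\geq 0$ centered at $0$ if and only if $\rho\le h$.

(ii) Choosing $\gamma$ according to the signs of $\mu$ shows that $G\subset\bigcup_\gamma G_\gamma$. Conversely, an element $P\mu-\nu e$ of $G_\gamma$ has $|\mu|\ge1$, and it is $|\mu|$ times an element of $G$. If $X$ is reflexive, the weak\* and norm closures of convex subsets of $Z^*$ coincide.

(iii) We follow [1, Proposition 2]. Let $g=P\eta-\nu e\in G$ and $p=P\mu-\nu'e\in H$, with $|\eta|=1$ and $|\mu|\le1$. By continuity, $|\mu+\alpha\eta|=1$ for some $\alpha\in[0,2]$, and then $p+\alpha g\in G$. Take $g=0$ for the first assertion, and $g$ arbitrarily small for the second.

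(iv) In finite dimension $int(H)=int(cl(H))$, so the first equality follows from (i). If $0\in G$, the second follows from (iii) and Remark 1. If $0\notin G$, it suffices to show that $h=0$. Otherwise $\varepsilon e=P\mu-\nu e$ for some $\varepsilon>0$, $\mu\in\Lambda$ and $\nu\ge0$. This forces $\mu\ne0$, and so $0=(P\mu-(\nu+\varepsilon)e)/|\mu|\in G$, a contradiction. ■

## 3 Stability with respect to consistency and finite consistency

In this section we compute the distances from $\sigma$ to the four classes of systems. Two more constants are needed when $X=\mathbb R^n$.

Let $\mathcal V$ be the family of two-dimensional subspaces of $Z$ not contained in $Z_0$. These are the spaces $span\{(x,-1),(v,0)\}$ with $v\neq0$, so they correspond to the lines $x+\mathbb Rv$ of $\mathbb R^n$. For a subspace $V\subset Z$ put

$$\psi(V):=\sup\{\psi(z)\mid z\in V,\ \|z\|\le1\}=\sup_{s\in S}d(p_s,V^\perp),$$

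where the equality comes from the Hahn–Banach theorem. Define

$$w:=\inf_{V\in\mathcal V}\psi(V),\qquad\kappa:=\inf\big\{\max\{\phi(u),\psi(V)\}\ \big|\ V\in\mathcal V,\ u\in V\cap Z_0,\ \|u\|=1\big\}.$$

Thus $w$ measures the perturbation needed to make the equations hold along a whole line. Since $\psi(u)\le\psi(V)$ in the definition of $\kappa$, we may write $\kappa$ in terms of the data as

$$\kappa=\inf_{\substack{x,v\in\mathbb R^n\\ \|(v,0)\|=1}}\max\Big\{\sup_{t\in T}\big(-\langle a_t,v\rangle\big),\ \sup_{s\in S}d(p_s,L_{x,v})\Big\},\tag{4}$$

where $L_{x,v}:=\{(a,b)\mid\langle a,v\rangle=0,\ \langle a,x\rangle=b\}$. The definitions give at once

$$\kappa\ge\max\{h,w\}.\tag{5}$$

The results of the section are summarized in the following theorem.

**Theorem 2** *Let $\sigma\in\Omega$. Then:*

(i) $d(\sigma,\Omega_s)=d(0,G)$;

(ii) *if $\sigma\notin\Omega_\infty$, then $d(\sigma,\Omega_i)=d(0,\widehat G)$ and $d(\sigma,\Omega_c)=h$;*

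(iii) *if $X=\mathbb R^n$, then $d(\sigma,\Omega_f)=h$ for $\sigma\notin\Omega_\infty$, and $d(\sigma,\Omega_f)=\kappa$ for $\sigma\in\Omega_\infty$;*

(iv) *if $\dim X=\infty$, then $d(\sigma,\Omega_f)=0$.*

**Proof.** Statement (i) is Proposition 2, and (ii) combines Propositions 1 and 3. Statement (iii) follows from Propositions 1 and 4 together with (5). Statement (iv) is Proposition 5. ■

### 3.1 Stability via residuals and choices of signs

We start with a residual formula, of a type familiar from finite systems and inequality systems (cf. [2], [10]).

**Proposition 1** *One has $d(\sigma,\Omega_c)=\inf\{\phi(z)\mid\|z\|=1,\ \langle e,z\rangle<0\}$. In particular, $\sigma\notin\Omega_\infty$ if and only if $\phi(z_0)<+\infty$ for some $z_0$ with $\langle e,z_0\rangle<0$. In that case $d(\sigma,\Omega_c)=h$.*

**Proof.** If a unit vector $z$ satisfies (2) for $\tilde\sigma$, then $\phi(z)\le d(\sigma,\tilde\sigma)$. Conversely, let $\|z\|=1$, $\langle e,z\rangle<0$ and $\phi(z)<+\infty$. Choose $z^*$ with $\|z^*\|_*=\langle z^*,z\rangle=1$, and put

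$$\tilde p_t:=p_t+\phi(z)z^*,\qquad\tilde p_s:=p_s-\langle p_s,z\rangle z^*.\tag{6}$$

Then $z$ satisfies (2) for $\tilde\sigma$, and $d(\sigma,\tilde\sigma)\le\phi(z)$.

Now suppose that $z_0$ exists, and let $z\in Z_0$ be a unit vector. For $\varepsilon>0$ we have $\langle e,z+\varepsilon z_0\rangle<0$ and $\phi(z+\varepsilon z_0)\le\phi(z)+\varepsilon\phi(z_0)$. Normalizing and letting $\varepsilon\downarrow0$ gives $d(\sigma,\Omega_c)\le\phi(z)$. Hence $d(\sigma,\Omega_c)=h$. ■

For $\gamma\in\Gamma$, $g\in Z^*$ and $\varepsilon>0$, consider the system $\tilde\sigma$ with coefficients

$$\tilde p_j:=p_j-\gamma_j(g-\varepsilon e),\qquad j\in J.\tag{7}$$

Its distance to $\sigma$ is $\|g-\varepsilon e\|_*$. Perturbations of this form are used in [1, Theorems 6 and 9].

**Proposition 2** *One has $d(\sigma,\Omega_s)=d(0,G)$.*

**Proof.** If $\tilde\sigma\in\Omega_s$, then $\tilde P\mu=e$ for some nonzero $\mu\in\Lambda$, by (3). The point $(P\mu-e)/|\mu|=(P\mu-\tilde P\mu)/|\mu|$ belongs to $G$ and has norm at most $d(\sigma,\tilde\sigma)$.

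Conversely, let $g=P\mu-\nu e\in G$ with $|\mu|=1$, and take $\gamma\in\Gamma$ with $\gamma_j\mu_j=|\mu_j|$ for all $j$. The system (7) satisfies $\tilde P\mu=(\nu+\varepsilon)e$, so it belongs to $\Omega_s$. Let $\varepsilon\downarrow0$. ■

The next result is an Eckart–Young type theorem in the line of [12], [9], [4] and [6], and Step 3 of its proof is the usual Lyusternik–Graves iteration. Our purpose is to express the distance through the coefficients, without assuming that they define a bounded operator.

**Proposition 3** *If $\sigma\notin\Omega_\infty$, then $d(\sigma,\Omega_i)=d(0,\widehat G)$.*

**Proof.** Let $g\in cl^*(G_\gamma)$, and suppose that the system (7) has a solution $x$. Put $z:=(x,-1)$ and $c:=\langle g,z\rangle+\varepsilon$. Then $\langle p_t,z\rangle\ge c$ and $\langle p_s,z\rangle=\gamma_sc$. It follows that $\langle p,z\rangle\ge c$ for all $p\in G_\gamma$, and hence for $p=g$, which is absurd. So (7) is inconsistent for every $\varepsilon>0$, and $d(\sigma,\Omega_i)\le d(0,\widehat G)$.

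For the opposite inequality, fix $0<\rho<d(0,\widehat G)$.

*Step 1.* Let $\gamma\in\Gamma$. The closed ball of radius $\rho$ in $Z^*$ is weak\* compact and does not meet $cl^*(G_\gamma)$. Hence there is a unit vector $z\in Z$ with $\langle p,z\rangle>\rho$ for all $p\in G_\gamma$.

Fix $s_0\in S$, and put $\bar p:=\gamma_{s_0}p_{s_0}\in G_\gamma$ and $c:=\langle\bar p,z\rangle>\rho$. The set $G_\gamma$ contains the half-lines from $\bar p$ in the directions $-e$, $p_t-\bar p$ and $\pm(\gamma_sp_s-\bar p)$. As $z$ is bounded below on them, the vector $z_\gamma:=z/c$ satisfies

$$\|z_\gamma\|\le1/\rho,\qquad\langle e,z_\gamma\rangle\le0,\qquad\langle p_t,z_\gamma\rangle\ge1,\qquad\langle p_s,z_\gamma\rangle=\gamma_s.$$

*Step 2.* Let $y\in\ell_\infty(J)$. By binary expansion, there are $\gamma^k\in\Gamma$ such that $y_s=\|y\|_\infty\sum_{k\ge1}2^{-k}\gamma^k_s$ for all $s\in S$. Since $Z$ is complete, we may put $R(y):=\|y\|_\infty\sum_{k\ge1}2^{-k}z_{\gamma^k}$. The continuity of each $p_j$ gives

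$$\|R(y)\|\le\|y\|_\infty/\rho,\qquad\langle e,R(y)\rangle\le0,\qquad\langle p_t,R(y)\rangle\ge y_t,\qquad\langle p_s,R(y)\rangle=y_s.$$

*Step 3.* Let $\tilde p_j=p_j+q_j$ with $\delta:=\sup_j\|q_j\|_*<\rho$, and take $z_0$ as in Proposition 1. The family

$$y^0_t:=\max\{0,-\langle\tilde p_t,z_0\rangle\},\qquad y^0_s:=-\langle\tilde p_s,z_0\rangle$$

is bounded by $\phi(z_0)+\delta\|z_0\|$. For $k\ge1$ define $z_k:=R(y^{k-1})$ and $y^k_j:=-\langle q_j,z_k\rangle$. Then $\|y^k\|_\infty\le(\delta/\rho)\|y^{k-1}\|_\infty$, so the series $z:=\sum_{k\ge0}z_k$ converges.

For $k\ge1$ we have $\langle\tilde p_j,z_k\rangle\ge y_j^{k-1}-y_j^k$, with equality if $j\in S$. Summing, we get $\langle\tilde p_t,z\rangle\ge0$ and $\langle\tilde p_s,z\rangle=0$. Moreover, $\langle e,z\rangle\le\langle e,z_0\rangle<0$. Thus $\tilde\sigma\in\Omega_c$, and $d(\sigma,\Omega_i)\ge\rho$. ■

### 3.2 Specifics of finite consistency

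In $\mathbb R^n$, a system that is finitely consistent but inconsistent has a recession direction (cf. [13, §§8, 21]). Its equations then hold along a line, and this brings $\kappa$ into the problem.

**Proposition 4** *If $X=\mathbb R^n$, then $d(\sigma,\Omega_f)=\min\{d(\sigma,\Omega_c),\kappa\}$.*

**Proof.** Clearly $d(\sigma,\Omega_f)\le d(\sigma,\Omega_c)$. Take $V$ and $u$ as in the definition of $\kappa$, with $\phi(u)$ and $\psi(V)$ finite. Choose $u^*$ with $\|u^*\|_*=\langle u^*,u\rangle=1$. For $\varepsilon>0$, put

$$\tilde p_t:=p_t+(\phi(u)+\varepsilon)u^*,\qquad\tilde p_s:=\text{a point of }V^\perp\text{ nearest to }p_s.\tag{8}$$

Then $d(\sigma,\tilde\sigma)\le\max\{\phi(u)+\varepsilon,\psi(V)\}$ and $\langle\tilde p_t,u\rangle\ge\varepsilon$ for all $t\in T$. Write $u=(v,0)$ and pick $(x,-1)\in V$. The points $x+kv$ satisfy all the equations of $\tilde\sigma$, and they satisfy each inequality for $k$ large enough. Hence $\tilde\sigma\in\Omega_f$, and $d(\sigma,\Omega_f)\le\kappa$.

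It remains to show that $d(\sigma,\tilde\sigma)\ge\kappa$ for every $\tilde\sigma\in\Omega_f\setminus\Omega_c$. The solution sets of the finite subsystems of $\tilde\sigma$ are nonempty polyhedra. They form a family directed downwards with empty intersection, so none of them is compact. Each therefore has a nonzero recession direction. By compactness of the unit sphere, there is a unit vector $u=(v,0)$ such that

$$\langle\tilde p_t,u\rangle\ge0\ \ (t\in T),\qquad\langle\tilde p_s,u\rangle=0\ \ (s\in S).$$

Moreover, the equations of $\tilde\sigma$ have a common solution $x$. Indeed, among the solution sets of finitely many equations, one of least dimension is contained in all the others.

The space $V:=span\{(x,-1),u\}$ belongs to $\mathcal V$, and $\tilde p_s\in V^\perp$ for all $s\in S$. Therefore both $\psi(V)$ and $\phi(u)$ are at most $d(\sigma,\tilde\sigma)$. ■

**Proposition 5** *If $\dim X=\infty$, then $\Omega_f$ is dense in $\Omega$.*

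**Proof.** Take a discontinuous linear functional $\ell_0$ on $X^*$, and put $\ell(a,b):=\ell_0(a)+b$. The kernel of $\ell$ is dense in $Z^*$ and does not contain $e$. Given $\varepsilon>0$, choose $\tilde p_j\in\ker\ell$ within $\varepsilon$ of $p_j$ for each $j$. By (3), $\tilde\sigma\in\Omega_f$. ■

## 4 Distance to ill-posedness

Before stating the main theorem we compare $\kappa$ with the simpler constants $h$ and $w$. We need two lemmas. The first identifies $w$ with the Kolmogorov width (see [11])

$$d_{n-1}:=\inf\Big\{\sup_{s\in S}d(p_s,L)\ \Big|\ L\text{ a subspace of }\mathbb R^{n+1},\ \dim L=n-1\Big\}.$$

**Lemma 2** *Let $X=\mathbb R^n$. If $\psi\equiv+\infty$ outside $Z_0$, then $w=+\infty$. Suppose instead that $\psi(z_0)<+\infty$ for some $z_0\notin Z_0$, as happens when $\{p_s\}_{s\in S}$ is bounded. Then:*

(i) *if $\dim V=2$, $\psi(V)<+\infty$ and $0\ne u\in V\cap Z_0$, there are $V_k\in\mathcal V$ containing $u$ with $\psi(V_k)\to\psi(V)$;*

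(ii) *$w=d_{n-1}$, and $w=0$ if and only if $\dim span\{p_s\mid s\in S\}<n$;*

(iii) *if $|S|=n$, then $w=\min\big\{\|\sum_{s}\mu_sp_s\|_*\ \big|\ \sum_s|\mu_s|=1\big\}$.*

**Proof.** The first assertion is immediate.

(i) We may assume that $V=span\{u,z\}\subset Z_0$. Put $V_k:=span\{u,z+z_0/k\}\in\mathcal V$. On $V+\mathbb Rz_0$ the function $\psi$ is a finite seminorm, hence continuous, and the unit spheres of the $V_k$ converge to that of $V$.

(ii) By (i), $w$ is the infimum of $\psi(V)$ over all two-dimensional $V$, which is $d_{n-1}$. If the span has dimension less than $n$, this is zero. Conversely, if $d_{n-1}=0$, any $n$ of the vectors $p_s$ form a limit of linearly dependent $n$-tuples, and so they are dependent.

(iii) By (ii), $w$ is the distance from $(p_s)_{s\in S}$ to the linearly dependent $n$-tuples. Let $\sum_s|\mu_s|=1$ and $g:=\sum_s\mu_sp_s$. If $\sum_s\mu_s\tilde p_s=0$, then $\|g\|_*\le\max_s\|p_s-\tilde p_s\|_*$. Equality is obtained with $\tilde p_s:=p_s-sign(\mu_s)g$. ■

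The second lemma is a weighted form of the two-dimensional case of the theorem of Krein, Krasnosel'skii and Milman [8], which corresponds to $\theta=0$.

**Lemma 3** *Let $W$ be a two-dimensional subspace of a normed space, let $u$ be a unit vector, and let $0<\theta<1$. There is a unit vector $z\in W$ such that*

$$\|z+\xi u\|\ge1-\theta+\theta|\xi|\qquad\text{for all }\xi\in\mathbb R.$$

**Proof.** Let $D$ be the set of unit vectors $z\in W$ for which the inequality fails for some $\xi>0$. It is open in the unit circle of $W$. Suppose that $z\in D\cap(-D)$. Then, for some $\xi,\eta>0$,

$$\|z+\xi u\|<1-\theta+\theta\xi,\qquad\|z-\eta u\|<1-\theta+\theta\eta.$$

The triangle inequality gives

$$\xi+\eta=\|(z+\xi u)-(z-\eta u)\|<2(1-\theta)+\theta(\xi+\eta),$$

$$\xi+\eta=\|\eta(z+\xi u)+\xi(z-\eta u)\|<(1-\theta)(\xi+\eta)+2\theta\xi\eta.$$

The first line yields $\xi+\eta<2$, and the second yields $\xi+\eta<2\xi\eta$. Hence $(\xi+\eta)^2<2(\xi+\eta)<4\xi\eta$, which is impossible.

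So $D$ and $-D$ are disjoint open subsets of a connected circle, and each is empty only if the other is. They cannot cover the circle, and any $z$ outside their union has the required property. ■

**Theorem 3** *Let $X=\mathbb R^n$ and $\sigma\in\Omega_\infty$. Then*

$$\max\{h,w\}\le\kappa\le h+w.\tag{9}$$

*If the norm is Euclidean, then $\kappa\le\sqrt{h^2+w^2}$.*

**Proof.** In view of (5), only the upper bounds need proof, and we may assume that $h$ and $w$ are finite. Take $\alpha>h$ and $\beta>w$. Choose $W\in\mathcal V$ with $\psi(W)<\beta$, and a unit vector $u$ with $\langle e,u\rangle\le0$ and $\phi(u)<\alpha$. Since $\sigma\in\Omega_\infty$, Proposition 1 forces $u\in Z_0$.

Apply Lemma 3 with $\theta:=\alpha/(\alpha+\beta)$. The resulting vector $z\in W$ is not a multiple of $u$, and

$$\psi(z+\xi u)\le\beta+\alpha|\xi|\le(\alpha+\beta)\|z+\xi u\|\qquad\text{for all }\xi\in\mathbb R.$$

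As $\psi(u)<\alpha$, the plane $V:=span\{u,z\}$ satisfies $\psi(V)\le\alpha+\beta$. Lemma 2(i) applies with any $z_0\in W\setminus Z_0$, and gives $\kappa\le\alpha+\beta$.

In the Euclidean case, take instead a unit vector $z\in W$ orthogonal to $u$. The Cauchy–Schwarz inequality gives $\psi(V)\le\sqrt{\alpha^2+\beta^2}$, and we conclude in the same way. Finally, let $\alpha\downarrow h$ and $\beta\downarrow w$. ■

**Theorem 4** *Let $\sigma\in\Omega$.*

(i) *If $\sigma\in\Omega_\infty$, then $d(\sigma,bd(\Omega_c))=+\infty$. Otherwise*

$$d(\sigma,bd(\Omega_c))=\max\big\{d(0,\widehat G),\ d(0,Z^*\setminus cl^*(H))\big\},$$

*and this equals $d(0,bd(G))$ when $X=\mathbb R^n$.*

(ii) *If $X=\mathbb R^n$ and $\sigma\notin\Omega_\infty\cap\Omega_s$, then $d(\sigma,bd(\Omega_s))=d(0,bd(G))$.*

(iii) *If $X=\mathbb R^n$ and $\sigma\in\Omega_\infty\cap\Omega_s$, then $d(\sigma,bd(\Omega_s))$ equals the constant $\kappa$ in (4). Moreover, $d(0,bd(G))=h$, so that*

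$$\max\{d(0,bd(G)),w\}\le d(\sigma,bd(\Omega_s))\le d(0,bd(G))+w.$$

(iv) *If $\dim X=\infty$, then $d(\sigma,bd(\Omega_s))=d(0,G)$.*

**Proof.** Statement (i) follows from Remark 1, Theorem 2(ii) and Lemma 1. For the others, Remark 1 and Theorem 2(i) give

$$d(\sigma,bd(\Omega_s))=\max\{d(0,G),\,d(\sigma,\Omega_f)\}.\tag{10}$$

Hence (iv) follows from Theorem 2(iv). For $X=\mathbb R^n$ we distinguish three cases.

*Case 1:* $\sigma\notin\Omega_\infty$. Then $d(\sigma,\Omega_f)=h$, and the right-hand side of (10) is $d(0,bd(G))$ by Lemma 1(iv).

*Case 2:* $\sigma\in\Omega_\infty\setminus\Omega_s$. Then $h\le\kappa=d(\sigma,\Omega_f)=0$, and we conclude as in Case 1.

*Case 3:* $\sigma\in\Omega_\infty\cap\Omega_s$. Then $d(0,G)=0$. So the right-hand side of (10) is $\kappa$, and $d(0,bd(G))=h$ by Lemma 1(iv). The bounds are those of Theorem 3. ■

### 4.1 The finite-dimensional case

Throughout this subsection $X=\mathbb R^n$. Parts (i) and (ii) of Theorem 4 contain Theorem 1, with no restriction on $S$. The next corollary tells exactly when the hypothesis $\sigma\notin\Omega_\infty$ can be removed as well.

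**Corollary 1** *The equality $d(\sigma,bd(\Omega_s))=d(0,bd(G))$ holds for every $\sigma\in\Omega$ if and only if $|S|<n$ or $J$ is finite.*

**Proof.** If $|S|<n$, then $w=0$ by Lemma 2(ii). If $J$ is finite, then $\Omega_\infty=\varnothing$. In both cases Theorem 4 gives the equality.

Suppose that $|S|\ge n$ and that $J$ is infinite. Fix a unit vector $u\in Z_0$. Let the coefficient vectors of $n$ equations form a basis of $u^\perp$. Assign the vectors $ke$, $k=1,2,\dots$, to a sequence of other indices, and put $p_j=0$ for the remaining ones.

Then $\sigma\in\Omega_\infty\cap\Omega_s$ by Proposition 1 and (3). We have $h=0$ because $\phi(u)=0$, while $w>0$ by Lemma 2. Theorem 4(iii) gives $d(\sigma,bd(\Omega_s))>0=d(0,bd(G))$. ■

Thus, in the setting $|S|\le n$ of [1], exceptions occur only for $|S|=n$, and then $w$ is given by Lemma 2(iii). For instance, the system $\{x\ge t,\ t\in\mathbb N;\ 0x=1\}$ of [1, Example 1] has $h=0$ and $w=\|e\|_*$. Its distance to $bd(\Omega_s)$ is therefore exactly $\|e\|_*$.

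We also obtain the topological description that is missing on $\Omega_\infty$ in [1, Theorem 4].

**Corollary 2** *Let $\sigma\in\Omega$. Then $\sigma\in cl(\Omega_s)$ if and only if $0\in cl(G)$. Moreover, $\sigma\in int(\Omega_s)$ if and only if either $0\in int(H)$, or $\sigma\in\Omega_\infty$ and $w>0$. When $\{p_s\}_{s\in S}$ is bounded, the condition $w>0$ means that this family has rank at least $n$.*

**Proof.** The first assertion is Theorem 2(i). By Theorems 2(iii) and 3, $d(\sigma,\Omega_f)>0$ if and only if either $h>0$, or $\sigma\in\Omega_\infty$ and $w>0$. Now apply Lemmas 1(iv) and 2(ii). ■

The following example shows that the three bounds in Theorem 3 are attained.

**Example 1** Let $n=2$, and let $\|\cdot\|_*$ be the $\ell_r$-norm, $1\le r\le\infty$. For $\alpha,\beta\ge0$ consider

$$\sigma=\{\pm kx_2\ge0,\ \ 0x_1+0x_2\ge\pm k\ \ (k\in\mathbb N);\quad\alpha x_1+\beta x_2=0,\ \ \alpha x_1=\beta\}.$$

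The function $\phi$ is finite only on the line spanned by $u=(1,0,0)$, and $\phi(\pm u)=\alpha$. Hence $\sigma\in\Omega_\infty\cap\Omega_s$ and $h=\alpha$. By Lemma 2(iii),

$$w=\min_{|\mu_1|+|\mu_2|=1}\big\|\big(\alpha(\mu_1+\mu_2),\ \beta\mu_1,\ \beta\mu_2\big)\big\|_r=2^{1/r-1}\beta,$$

the minimum being attained at $\mu=(1/2,-1/2)$.

In the computation of $\kappa$ only the spaces $V$ containing $u$ matter, so $V^\perp$ is a line in the plane $\{0\}\times\mathbb R^2$. The distances from the two equations to this line are $\|(\alpha,\delta_1)\|_r$ and $\|(\alpha,\delta_2)\|_r$, where $\delta_1$ and $\delta_2$ are the distances from $(0,\beta,0)$ and $(0,0,\beta)$ to it. The computation of $w$ for $\alpha=0$ shows that $\max\{\delta_1,\delta_2\}\ge2^{1/r-1}\beta$. Equality holds for the line spanned by $(0,1,1)$, which does not contain $e$ and so is admissible. Consequently

$$d(\sigma,bd(\Omega_s))=\|(h,w)\|_r.$$

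For $r=\infty$, $1$ and $2$ this is $\max\{h,w\}$, $h+w$ and $\sqrt{h^2+w^2}$, respectively.

For $\alpha=0$ we have $G=H=\{0\}\times\mathbb R^2$ whatever $\beta$ is, while the distance equals $2^{1/r-1}\beta$. So no formula depending only on $G$ and $H$ can hold on all of $\Omega$.

### 4.2 The role of reflexivity

We use the following theorem of James [7]. If $X$ is not reflexive, there are $\theta>0$ and sequences $(x_l)_{l\ge1}$ and $(x^*_k)_{k\ge1}$, in the closed unit balls of $X$ and $X^*$, such that $\langle x_k^*,x_l\rangle=\theta$ for $k\le l$ and $\langle x_k^*,x_l\rangle=0$ for $k>l$.

**Theorem 5** *If $X$ is reflexive, then, for all index sets $T$ and $S$,*

$$d(\sigma,bd(\Omega_c))=d(0,bd(cl(G)))\qquad\text{for every }\sigma\notin\Omega_\infty.\tag{11}$$

*Conversely, if (11) holds for one pair of index sets with $J$ infinite and $S$ at most countable, then $X$ is reflexive.*

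**Proof.** Let $X$ be reflexive and $\sigma\notin\Omega_\infty$. By Theorem 2(ii) and Lemma 1,

$$d(\sigma,\Omega_i)=d(0,G),\qquad d(\sigma,\Omega_c)=d(0,Z^*\setminus cl(H)).$$

If $d(0,G)>0$, then $\sigma\in\Omega_c$ and both sides of (11) equal $d(0,G)$. Otherwise $cl(G)=cl(H)$, and both sides equal $d(0,Z^*\setminus cl(H))$.

Now let $X$ be nonreflexive, and take the sequences given by James's theorem. Let $x^*$ be a weak\* cluster point of $(x^*_k)$, so that $\langle x^*,x_l\rangle=0$ for all $l$. Put

$$a_0:=x_1^*-x^*,\qquad a_k:=2^k(x^*_{k+1}-x^*_k)\quad(k\ge1).$$

For a finite sum $a=\sum_k\mu_ka_k$ we have $\langle a,x_l\rangle=\theta(\mu_0-2^l\mu_l)$. Taking $l$ large gives $\theta|\mu_0|\le\|a\|$. It follows that $\theta|\mu_l|\le2^{1-l}\|a\|$ for every $l\ge1$, and so

$$\theta\sum_k|\mu_k|\le3\|a\|.\tag{12}$$

Label by $0,1,2,\dots$ a countably infinite subset of $J$ that contains $S$, and that meets $T$ if $T\neq\varnothing$. Give these indices the coefficients $(a_k,0)$, and let any remaining index repeat one of the labelled inequalities. The resulting system $\sigma$ is homogeneous, hence consistent. By (12), $d(0,bd(cl(G)))=d(0,G)>0$.

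Replace $b_0=0$ by $\varepsilon>0$. Whether the constraints are equations or inequalities, a solution $x$ of the new system would satisfy

$$\langle x^*_k,x\rangle\ge\langle x_1^*,x\rangle\ge\langle x^*,x\rangle+\varepsilon\qquad\text{for all }k.$$

This contradicts the choice of $x^*$. Hence $\sigma\in bd(\Omega_c)$, and (11) fails. ■

In [1], choices of signs enter through the decomposition $G=\bigcup_\gamma H_\gamma$, where $H_\gamma:=conv\{\gamma_jp_j\mid j\in J\}-\mathbb R_+e$. The next example shows that the sets $H_\gamma$ cannot replace the larger sets $G_\gamma$ in Theorem 4(i), even after taking weak\* closures.

**Example 2** Let $T=\varnothing$, $S=\{1,2,\dots\}$, $X=\ell_1(\Gamma)$ and $\|(x,\tau)\|=\|x\|+|\tau|$. Since $\Gamma$ has the cardinality of the continuum, there is a family $(A_\gamma)_{\gamma\in\Gamma}$ of infinite subsets of $S$ with finite pairwise intersections. Define $a_s\in\ell_\infty(\Gamma)$ by $a_s(\gamma):=s\gamma_s$ if $s\in A_\gamma$, and $a_s(\gamma):=\gamma_s$ otherwise. Consider $\sigma=\{\langle a_s,x\rangle=0,\ s\in S\}$.

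The coordinate vector $\delta_\gamma\in X$ satisfies $\gamma_s\langle a_s,\delta_\gamma\rangle\ge1$ for all $s$. Hence $d(0,cl^*(H_\gamma))\ge1$ for every $\gamma$.

On the other hand, if $x_\gamma\ne0$, dominated convergence gives $|\langle a_s,x\rangle|/s\to|x_\gamma|$ as $s\to\infty$ within $A_\gamma$. So the sequence $(\langle a_s,x\rangle)_s$ is unbounded for every $x\ne0$. The system $\{\langle a_s,x\rangle=\varepsilon,\ s\in S\}$ is therefore inconsistent for every $\varepsilon>0$, and $\sigma\in bd(\Omega_c)$.

## 5 Convex systems

As an application, let $X=\mathbb R^n$, let $f_t:\mathbb R^n\to\mathbb R$ be convex for $t\in T$, and consider the affinely perturbed systems

$$\pi_q:=\{f_t(x)\le\langle q_t,(x,-1)\rangle,\ t\in T;\ \ \langle p_s+q_s,(x,-1)\rangle=0,\ s\in S\}.$$

Here $q=(q_j)_{j\in J}$ is a family in $\mathbb R^{n+1}$, and its size is $\sup_j\|q_j\|_*$.

We linearize by Fenchel conjugation, as is done in [3] for systems without equations. Let $\sigma$ be the linear system formed by the equations of $\pi_0$ and by the inequalities with coefficients

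$$p_{(t,a)}:=-(a,f_t^*(a)),\qquad t\in T,\ a\in dom\,f_t^*.$$

Let $\sigma_q$ be obtained from $\sigma$ by adding $q_t$ to every $p_{(t,a)}$ and $q_s$ to $p_s$. Since $f_t=f_t^{**}$, the $t$-th inequality of $\pi_q$ is equivalent to the $t$-th block of inequalities of $\sigma_q$.

**Proposition 6** *The infimum of the sizes of those $q$ for which $\pi_q$ is consistent, inconsistent, strongly inconsistent or finitely consistent equals $d(\sigma,\Omega_c)$, $d(\sigma,\Omega_i)$, $d(\sigma,\Omega_s)$ or $d(\sigma,\Omega_f)$, respectively. Hence these four quantities are given by Theorem 2, the second being zero when $\sigma\in\Omega_\infty$.*

**Proof.** Each of the perturbations (6), (7) and (8) adds the same vector to all the inequalities, so it has the form $\sigma_q$. As $\pi_q$ and $\sigma_q$ have the same solutions, the first two equalities follow.

If $\sigma_q\in\Omega_s$, then $\pi_q$ is strongly inconsistent, so the third infimum is at most $d(\sigma,\Omega_s)$. Conversely, suppose that $\pi_q$ has an inconsistent finite subsystem, which we may take to include an equation. Its linearization has finite residual $\phi$ at $(0,-1)$, because the functions $f_t$ are finite. By Proposition 3 and Lemma 1(ii), the origin lies in the closure of the set $G$ of that linearization, and hence in the closure of the set $G$ of $\sigma_q$. Proposition 2 gives $\sigma_q\in cl(\Omega_s)$, so the size of $q$ is at least $d(\sigma,\Omega_s)$.

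If $\pi_q$ is finitely consistent, so is $\sigma_q$, and the fourth infimum is at least $d(\sigma,\Omega_f)$. For the opposite inequality, by Proposition 4 and the first equality it suffices to show that (8) makes $\pi_q$ finitely consistent. With $x$ and $u=(v,0)$ as in the proof of that proposition, the points $x+kv$ satisfy all the equations. Moreover, $\langle p_{(t,a)}+q_t,u\rangle\ge\varepsilon$ for all $(t,a)$. Taking suprema over $a$, we obtain

$$f_t(x+kv)-\langle q_t,(x+kv,-1)\rangle\le f_t(x)-\langle q_t,(x,-1)\rangle-k\varepsilon\qquad(k\ge0).$$

So any finitely many inequalities of $\pi_q$ hold at $x+kv$ for $k$ large. ■
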